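\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\begin{document}
\title{On a Short Proof of Disturbance Rejection in Distributed Least Squares Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the distributed least squares solver of Tang, Zhang, Li, and Wang. Their main theorem states that the solver converges exponentially over strongly connected weight-balanced digraphs when the data are corrupted by sinusoids of unknown frequencies. We give a short proof that uses only linear algebra and variation of constants. Polynomial interpolation puts the disturbance compensator in closed form, so the estimated frequencies and the inverse of a Sylvester solution drop out of the convergence analysis. The network and the identifier each take one Lyapunov computation. The theorem is obtained in full, under a weaker condition on the gains.
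\end{abstract}

\section{Introduction}

This note concerns the system of linear equations
\begin{equation}\label{eq:main}
z=Hy
\end{equation}
with data $H\in\R^{M\times m}$ and $z\in\R^M$. Its rows are spread over a network, and each node reads its part of $z$ through a sensor that adds unknown sinusoids. Tang, Zhang, Li, and Wang \cite{tang} designed a continuous-time solver under which every node still finds the least squares solution exponentially fast. Our purpose is to simplify the proof of this result, which is Theorem~1 in both \cite{tang} and its revised version \cite{tangrev}.

{\em Literature review}: Distributed solvers with exact data were developed in \cite{mou,shi,liu}. For primal-dual dynamics on weight-balanced digraphs, convergence with convex local costs was proved in \cite{gharesifard}, and an exponential rate with strongly convex local costs in \cite{kia}. Frequency identification by a linear filter and a gradient law is also well established \cite{xia,aranovskiy}. It is usually justified by the theory of persistent excitation \cite{sastry}.

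The only proofs of the theorem known to us are those of its authors. The one in \cite{tang} analyzes the network by introducing a dual equilibrium, changing coordinates twice, and estimating a three-block system. It models the measurement by an exosystem, proves observability, and inverts the solutions of two Sylvester equations by a theorem of Luenberger \cite{luenberger}. Parameter convergence is quoted from \cite{sastry}. The rate is then passed from the coefficients to the frequencies, to the Sylvester solution, and to its inverse. The revision \cite{tangrev} keeps this outline, adjusts the constants, and adds a safeguard on the estimated frequencies.

Our argument borrows several ideas. Mixing the primal and dual variables and using cocoercivity are due to \cite{gharesifard}, and the same mixture appears in \cite{tang}. Reading a companion filter as a chain of derivatives is classical \cite{sastry,aranovskiy}, and explicit Sylvester solutions for such filters are used in output regulation, e.g., \cite{wang}. Our Lyapunov function for the identifier is an instance of the strictification method \cite{malisoff,maghenem,rueda}, with the correction term familiar from averaging \cite{sastry}.

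{\em Statement of contributions}: We show that the compensated measurement is an explicit rational function of the identified coefficients. This identity replaces the exosystem, the observability lemma, Luenberger's theorem, and all three transfers of the rate. We also write the network in two variables for which no dual equilibrium, reduced basis, or strong monotonicity constant is needed. Convergence of the identifier, which is known, is proved directly in a few lines. No result of the cited works is used in the proofs.

{\em Organization}: Section~\ref{sec:form} fixes the setting. Section~\ref{sec:alg} recalls the solver and states one lemma for each of its three parts. Section~\ref{sec:sol} proves the theorem, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

\section{Problem statement}\label{sec:form}

Let $H$ have full column rank. The least squares solution $y^*$ of \eqref{eq:main} is determined by
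\begin{equation}\label{eq:normal}
H^\top(Hy^*-z)=0 .
\end{equation}
There are $N\ge2$ nodes. Node $i$ holds a block of rows $H_i$ and measures $\tilde z_i(t)=z_i+\varepsilon_i(t)$, where $z_i$ is the matching block of $z$. The nodes communicate over a digraph $\mathcal G$ with Laplacian $L$ (see Appendix~\ref{app:graph}).

\begin{prob}
Using $H_i$, $\tilde z_i$, and the states of its neighbors, each node $i$ must generate a bounded estimate $x_i(t)\in\R^m$ that tends to $y^*$ from every initial point.
\end{prob}

\begin{ass}\label{ass:graph}
The digraph $\mathcal G$ is strongly connected, and its weights are balanced.
\end{ass}

\begin{ass}\label{ass:dist}
Each entry of each $\varepsilon_i$ has the form $\sum_{j=1}^kA_j\sin(\omega_jt+\varphi_j)$ with $A_j\ne0$ and distinct $\omega_j>0$. These parameters may vary from entry to entry, and only $k$ is known.
\end{ass}

These are the assumptions of \cite{tang}, in the explicit form given in \cite{tangrev}.

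We write $f\simeq g$ if there are $C,c>0$ such that $\|f(t)-g(t)\|\le C{\rm e}^{-ct}$ for all large $t$. The following elementary fact will be used twice.

\smallskip\noindent
{\bf (F)} {\em Suppose that $c_1\|\zeta\|^2\le V(t,\zeta)\le c_2\|\zeta\|^2$ and $\dot V\le-c_3\|\zeta\|^2$ along $\dot\zeta=F(t)\zeta$, where $F$ is continuous and $c_1,c_2,c_3>0$. If $b$ is locally integrable and $b\simeq0$, then every solution of $\dot\zeta=F(t)\zeta+b$ satisfies $\zeta\simeq0$.}

\smallskip\noindent
Indeed, $\dot V\le-(c_3/c_2)V$ bounds the transition matrix from time $\tau$ to time $t\ge\tau$ by $C{\rm e}^{-c(t-\tau)}$, and variation of constants gives the claim.

\section{Algorithm design}\label{sec:alg}

The design recalled in this section is that of \cite{tang}. Only the notation differs.

\subsection{Distributed solver with asymptotically accurate data}

Let $\bL=L\otimes I_m$ and $\check H={\rm blkdiag}(H_1,\dots,H_N)$. Stack the estimates $x_i$ into $x$ and the auxiliary states $v_i\in\R^m$ into $v$. The nodes run
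\begin{equation}\label{eq:net}
\begin{split}
\dot x&=-\kappa_1\check H^\top(\check Hx-\check z)-(\kappa_1+\kappa_2)\bL x-\bL v,\\
\dot v&=\kappa_1\kappa_2\bL x,
\end{split}
\end{equation}
where $\check z(t)$ is the compensated measurement defined below.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $(L+L^\top)/2$. Put $d=\max_iL_{ii}$ and $h=\max_i\|H_i\|^2$. We assume
\begin{equation}\label{eq:gain}
\kappa_1>0,\qquad \frac{\kappa_2}{\kappa_1}>\frac{dh}{2\lambda_2^2}.
\end{equation}

\begin{lem}\label{lem:net}
Let Assumption~\ref{ass:graph} and \eqref{eq:gain} hold. If $\check z$ is locally integrable and $\check z\simeq z$, then every solution of \eqref{eq:net} satisfies $x_i\simeq y^*$ for all $i$.
\end{lem}

\begin{rem}\label{rem:gain}
The gains in \cite{tang,tangrev} obey
\begin{equation}\label{eq:oldgain}
\kappa_1\ge1,\quad
\kappa_2\ge6N\kappa_1^2(\overline\lambda/\underline\lambda)^4\max\{1,1/\underline\lambda\}.
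\end{equation}
The two versions define the constants differently, but in both $0<\underline\lambda\le\lambda_2$ and $\overline\lambda\ge\max\{\lambda_N,\|H\|^2\}$. Since $d\le\lambda_N$ and $h\le\|H\|^2$, condition \eqref{eq:oldgain} gives $\kappa_2/\kappa_1\ge(\overline\lambda/\underline\lambda)^2\ge dh/\lambda_2^2$. Hence it implies \eqref{eq:gain}.
\end{rem}

\subsection{Frequency identifier}

Each row of \eqref{eq:main} is processed separately. Fix one row, and denote its entries of $z,\tilde z,\check z$ by $z_0,\tilde z_0,\check z_0$. Define $\alpha\in\R^k$ by
\[
p(s)=\prod_{j=1}^k(s^2+\omega_j^2)=s^{2k}+\sum_{j=1}^k\alpha_js^{2j-2}.
\]
Let $\hat p$ be the polynomial on the right with an estimate $\hat\alpha$ in place of $\alpha$. For a polynomial $f(s)=\sum_jf_js^j$ and a signal $\xi$, write $f[\xi]=\sum_jf_j\xi^{(j)}$. The coefficients may depend on time, and they are not differentiated.

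Choose a monic Hurwitz polynomial $\Lambda(s)=s^{2k+1}+\sum_{j=0}^{2k}\Lambda_js^j$. Let $\tilde S$ be its companion matrix, with ones on the superdiagonal and last row $-[\Lambda_0~\cdots~\Lambda_{2k}]$, and let $B=[0~\cdots~0~1]^\top$. The filter and the identifier are
\begin{equation}\label{eq:id}
\dot{\tilde\eta}=\tilde S\tilde\eta+B\tilde z_0,\qquad
\dot{\hat\alpha}=\ell e\phi .
\end{equation}
Here $\ell>0$, $\phi=[\tilde\eta_2~\tilde\eta_4~\cdots~\tilde\eta_{2k}]^\top$, and $e=E\tilde\eta-\tilde z_0$, where the row $E$ lists the coefficients of $\Lambda(s)-s\hat p(s)$ in increasing degree.

Put $\xi=\tilde\eta_1$. The filter equation says that
\[
\tilde\eta=[\xi~\dot\xi~\cdots~\xi^{(2k)}]^\top,\qquad \Lambda[\xi]=\tilde z_0 .
\]
Therefore
\begin{equation}\label{eq:e}
e=-\hat p[\dot\xi]=-\phi^\top(\hat\alpha-\alpha)-p[\dot\xi].
\end{equation}
Since $\Lambda$ is Hurwitz, every solution of $\Lambda[\xi]=\tilde z_0$ satisfies
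\begin{equation}\label{eq:xi}
\xi\simeq\frac{z_0}{\Lambda(0)}+\sum_{j=1}^kb_j\sin(\omega_jt+\theta_j)
\end{equation}
with $b_j=A_j/|\Lambda(\ii\omega_j)|\neq0$ and suitable phases $\theta_j$. The difference of the two sides solves the homogeneous equation, so \eqref{eq:xi} may be differentiated any number of times. Thus $\xi$ and each of its derivatives are bounded. As $p(\pm\ii\omega_j)=0$, we also have
\begin{equation}\label{eq:p}
p[\xi]\simeq\frac{p(0)}{\Lambda(0)}z_0,\qquad p[\dot\xi]\simeq0 .
\end{equation}

\begin{lem}\label{lem:id}
Under Assumption~\ref{ass:dist}, every solution of \eqref{eq:id} satisfies $\hat\alpha\simeq\alpha$.
\end{lem}

\subsection{Distributed solver with disturbance rejection}

Call $\hat\alpha$ {\em admissible} if $\hat p(s)=\prod_j(s^2+\hat\omega_j^2)$ with distinct $\hat\omega_j>0$. The real polynomial $\omega\mapsto p(\ii\omega)$ changes sign at each $\omega_j$. Hence every $\hat\alpha$ near $\alpha$ is admissible, with $\hat\omega_j$ near $\omega_j$. For admissible $\hat\alpha$, let
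\[
\check S={\rm blkdiag}(0,\hat\omega_1J,\dots,\hat\omega_kJ),\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Let $D=[1~1~0~\cdots~1~0]$ and $D^o=[0~1~0~\cdots~1~0]$, both of length $2k+1$. The compensated measurement is defined by
\begin{equation}\label{eq:comp}
\check T\check S-\tilde S\check T=BD,\qquad
\check z_0=\tilde z_0-D^o\check T^{-1}\tilde\eta .
\end{equation}
The next lemma is the main simplification.

\begin{lem}\label{lem:closed}
For admissible $\hat\alpha$, the Sylvester equation in \eqref{eq:comp} has a unique solution. This solution is invertible, and
\begin{equation}\label{eq:closed}
\check z_0=\hat p[\dot\xi]+\frac{\Lambda(0)}{\hat p(0)}\,\hat p[\xi].
\end{equation}
\end{lem}

During the transient, $\hat\alpha$ may be inadmissible and \eqref{eq:comp} may be undefined. For example, $k=1$ and $\hat\alpha=0$ give a matrix $\check T$ of rank one. A statement about all initial points therefore needs a convention for such times. We allow any convention with the following property.

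\smallskip\noindent
{\bf (R)} {\em The signal $\check z_0$ is locally integrable on $[0,\infty)$, and it is given by \eqref{eq:comp} whenever $\hat\alpha(t)$ lies in some fixed neighborhood of $\alpha$.}

\begin{rem}\label{rem:R}
The first version \cite{tang} takes \eqref{eq:comp} to be defined along the whole trajectory. If $\hat\alpha$ stays admissible, \eqref{eq:closed} shows that $\check z_0$ is continuous, so (R) holds. The revision \cite{tangrev} fixes a compact set of positive, strictly increasing frequency vectors with the true one in its interior. It substitutes a fixed member of this set whenever $\hat\alpha$ does not correspond to a member. Lemma~\ref{lem:closed}, applied to the coefficients actually used, shows that $\check z_0$ is then measurable and locally bounded. So (R) holds for every initial point.
\end{rem}

\section{Solvability analysis}\label{sec:sol}

By Remarks~\ref{rem:gain} and~\ref{rem:R}, the following statement contains Theorem~1 of both \cite{tang} and \cite{tangrev}.

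\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:graph} and~\ref{ass:dist} hold, and let the gains satisfy \eqref{eq:gain}. Consider the solver \eqref{eq:net}, \eqref{eq:id}, \eqref{eq:comp} under any convention satisfying (R). For all initial values of $x$, $v$, and the states $\tilde\eta$, $\hat\alpha$ of every row, the trajectory exists on $[0,\infty)$, and there are $C,c>0$ such that
\[
\|x_i(t)-y^*\|\le C{\rm e}^{-ct},\qquad t\ge0,\quad i=1,\dots,N .
\]
\end{thm}

\begin{IEEEproof}
Solved in the order $\tilde\eta$, $\hat\alpha$, $(x,v)$, the equations are linear with continuous coefficients and locally integrable inputs. So the trajectory exists and is continuous on $[0,\infty)$.

Fix a row. Lemma~\ref{lem:id} gives $\hat\alpha\simeq\alpha$. By (R) and Lemma~\ref{lem:closed}, formula \eqref{eq:closed} then holds for all large $t$. Since $p(0)>0$ and $\xi,\dots,\xi^{(2k+1)}$ are bounded, replacing $\hat p$ by $p$ in it causes an exponentially small error. By \eqref{eq:p},
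\[
\check z_0\simeq p[\dot\xi]+\frac{\Lambda(0)}{p(0)}\,p[\xi]\simeq z_0 .
\]
This holds for every row, so Lemma~\ref{lem:net} gives $x_i\simeq y^*$. By continuity, enlarging $C$ extends the bound to all $t\ge0$.
\end{IEEEproof}

\begin{rem}
The proof also yields a simpler implementation. Since $\hat p(0)=\hat\alpha_1$, a node may use
\[
\check z_0=-e+\frac{\Lambda(0)\big(\tilde\eta_{2k+1}+\sum_{j=1}^k\hat\alpha_j\tilde\eta_{2j-1}\big)}{\max\{\hat\alpha_1,\,{\rm e}^{-t}\}} .
\]
This signal is continuous and equals the right side of \eqref{eq:closed} for large $t$, so the conclusion of Theorem~\ref{thm:main} still holds. It needs no root finding, matrix inversion, or prior bounds on the frequencies.
\end{rem}

\section{Numerical example}\label{sec:ex}

We evaluate the formulas on the example of \cite{tang}, in which
\[
H=\begin{bmatrix}0.0479&0.7514&0.5931&0.1329\\0.0176&0.0724&0.2320&0.5721\end{bmatrix}^\top .
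\]
Four nodes hold one row each. The edges are $1\to3\to2\to1$ and $3\leftrightarrow4$, with unit weights. Then $d=2$, $h\approx0.570$, and $\lambda_2=(7-\sqrt{17})/4$. For $\kappa_1=1$, condition \eqref{eq:gain} holds once $\kappa_2\ge1.11$. Condition \eqref{eq:oldgain}, with the constants $\underline\lambda\approx0.277$ and $\overline\lambda\approx2.781$ as defined in \cite{tang}, requires $\kappa_2>8\times10^5$. Both conditions are only sufficient, and the simulation in \cite{tang} converges with $\kappa_2=1$.

The example uses $k=1$ and $\Lambda(s)=(s+2)^3$. Its compensator \eqref{eq:comp} therefore reduces to
\[
\check z_0=\tilde z_0-(12-\hat\alpha)\tilde\eta_2-(6-8/\hat\alpha)\tilde\eta_3 .
\]

\section{Conclusion}\label{sec:con}

The convergence theorem of \cite{tang,tangrev} follows from one interpolation identity and two quadratic Lyapunov functions. The argument also enlarges the range of gains and gives the compensator explicitly. The separate results of those papers on unstructured perturbations are not treated here.

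\appendix

\subsection{Graph notions}\label{app:graph}

The weight $a_{ij}\ge0$ is positive exactly when node $i$ receives from node $j\ne i$. The Laplacian is $L={\rm diag}(d_1,\dots,d_N)-[a_{ij}]$ with $d_i=\sum_ja_{ij}$. Balance means that $d_i=\sum_ja_{ji}$ as well. In that case $\bL$ maps into $\mathcal Z=\{w\in\R^{Nm}:\sum_iw_i=0\}$, and
\[
|w|_L^2\triangleq w^\top\bL w=\tfrac12\sum_{i,j}a_{ij}\|w_i-w_j\|^2 .
\]
By strong connectivity, this vanishes only when all $w_i$ agree, that is, on $\mathcal Z^\perp$. With $\Pi$ the orthogonal projection onto $\mathcal Z$, we have
\begin{equation}\label{eq:graph}
\lambda_2\|\Pi w\|^2\le|w|_L^2,\qquad
\|\bL^\top w\|^2\le2d\,|w|_L^2 .
\end{equation}
The first inequality is the Rayleigh bound. The second is the Cauchy--Schwarz inequality for $(\bL^\top w)_j=\sum_ia_{ij}(w_j-w_i)$, summed over $j$.

\subsection{Proof of Lemma~\ref{lem:net}}

Let $x^*={\bf 1}_N\otimes y^*$, and use the variables
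\[
\bar x=x-x^*,\qquad r=\bL(x+v/\kappa_1)+\check H^\top(\check Hx^*-z).
\]
By \eqref{eq:normal}, $r\in\mathcal Z$. With $Q=\check H^\top\check H$ and $u=\check H^\top(\check z-z)\simeq0$, system \eqref{eq:net} gives
\begin{align*}
\dot{\bar x}&=-\kappa_1(Q\bar x+r-u)-\kappa_2\bL\bar x,\\
\dot r&=\bL(\dot{\bar x}+\kappa_2\bL\bar x)=-\kappa_1\bL(Q\bar x+r-u).
\end{align*}
This is a linear system on $\R^{Nm}\times\mathcal Z$. By (F), it suffices to find a strict quadratic Lyapunov function when $u=0$.

Put $\mu=dh$, $\rho=\kappa_2/\kappa_1$, and $V=(\mu\|\bar x\|^2+\|r\|^2)/(2\kappa_1)$. In terms of $X=\|\check H\bar x\|$, $Y=|\bar x|_L$, and $Z=|r|_L$,
\[
\dot V=-\mu X^2-\mu\rho Y^2-Z^2-\mu\bar x^\top r-r^\top\bL Q\bar x .
\]
Since $r=\Pi r$ and $\|Q\bar x\|\le\sqrt h\,X$, the inequalities \eqref{eq:graph} give $|\bar x^\top r|\le YZ/\lambda_2$ and $|r^\top\bL Q\bar x|\le\sqrt{2\mu}\,XZ$. Hence
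\begin{align*}
\dot V\le{}&-\tfrac12\big(Z-\sqrt{2\mu}\,X\big)^2-\tfrac12\big(Z-\mu Y/\lambda_2\big)^2\\
&-\mu\Big(\rho-\frac{\mu}{2\lambda_2^2}\Big)Y^2 .
\end{align*}
By \eqref{eq:gain}, the right side is negative unless $X=Y=Z=0$. In that case $r=0$ and $\bar x={\bf 1}_N\otimes y$ with $Hy=0$, so $\bar x=0$. Thus the quadratic form $\dot V$ is negative definite on $\R^{Nm}\times\mathcal Z$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:id}}

By \eqref{eq:e}, the error $a=\hat\alpha-\alpha$ obeys $\dot a=-\ell\phi\phi^\top a-\ell\phi\,p[\dot\xi]$. The last term is $\simeq0$ by \eqref{eq:p}, as $\phi$ is bounded. By (F), it suffices to find a strict quadratic Lyapunov function for $\dot a=-\ell\sigma\phi$, where $\sigma=\phi^\top a$.

Differentiating \eqref{eq:xi} gives $\phi\simeq\sum_jq_j\cos(\omega_jt+\theta_j)$ with
\[
q_j=b_j\omega_j\,[\,1,\ -\omega_j^2,\ \dots,\ (-\omega_j^2)^{k-1}]^\top .
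\]
These Vandermonde vectors form a basis of $\R^k$. So $\Gamma=\frac12\sum_jq_jq_j^\top\ge2\gamma I$ for some $\gamma>0$. Up to an exponentially small term, $\phi\phi^\top-\Gamma$ is a finite sum of sinusoids with nonzero frequencies, because the $\omega_j$ are positive and distinct. Hence $P(t)=\int_0^t(\phi\phi^\top-\Gamma)\,{\rm d}\tau$ is bounded. For a constant $K$, the function $W=a^\top(KI+P)a$ satisfies
\begin{align*}
\dot W&=-a^\top\Gamma a-(2K\ell-1)\sigma^2-2\ell\sigma\,a^\top P\phi\\
&\le-\gamma\|a\|^2-\big(2K\ell-1-\ell^2\|P\phi\|^2/\gamma\big)\sigma^2 .
\end{align*}
Since $P$ and $\phi$ are bounded, a large $K$ gives $\|a\|^2\le W\le2K\|a\|^2$ and $\dot W\le-\gamma\|a\|^2$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:closed}}

Let ${\bf e}_1,\dots,{\bf e}_{2k+1}$ be the standard basis. The matrix $\check S$ has the distinct eigenvalues $s=0$ and $s=\pm\ii\hat\omega_j$, with eigenvectors $w_0={\bf e}_1$ and $w_s={\bf e}_{2j}\pm\ii{\bf e}_{2j+1}$. We have $Dw_s=1$ for all of them, while $D^ow_0=0$ and $D^ow_s=1$ for $s\ne0$.

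On this eigenbasis, the Sylvester equation reads $(sI-\tilde S)\check Tw_s=B$. The matrix $sI-\tilde S$ is invertible, and it maps $\pi(s)=[1~s~\cdots~s^{2k}]^\top$ to $\Lambda(s)B$. So the unique solution is given by
\[
\check Tw_s=\pi(s)/\Lambda(s).
\]
It is real by uniqueness, and invertible because the Vandermonde vectors $\pi(s)$ are independent.

Now consider the polynomial
\[
g(s)=\Lambda(s)-\Big(s+\frac{\Lambda(0)}{\hat p(0)}\Big)\hat p(s).
\]
Its degree is at most $2k$, so $g(s)=G\pi(s)$ for a row $G$. It vanishes at $0$ and equals $\Lambda$ at the roots of $\hat p$. Hence $G\check Tw_s=g(s)/\Lambda(s)=D^ow_s$ for every eigenvalue $s$, which means $G=D^o\check T^{-1}$. Therefore $\check z_0=\tilde z_0-G\tilde\eta=\Lambda[\xi]-g[\xi]$, and this is \eqref{eq:closed}. \hfill$\blacksquare$

\end{document}
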